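# How Large a Batch Does Forgetting Need? Sharp Error Bounds for Minibatch Reweighting of Linear Classifiers under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

ANTIDOTE handles noisy labels by minimizing the loss over an $f$-divergence neighborhood of the data. Its population objective recovers the true labels, but its algorithm builds a new neighborhood on every minibatch. We determine the cost of this change for cross-entropy linear classifiers without intercept, on binary data with margin $\gamma$ whose labels are flipped independently at rate $r\in(0,1/2)$. Consider all min-min rules whose weights sum to one on each batch of size $B$. The smallest worst-case error they can guarantee for global minimizers of the expected minibatch objective is
$$\big(1-\gamma^{1/B}/r\big)_+ + O_r\!\big(\tfrac{\log B}{B}\big).$$
One planar distribution gives the lower bound for all rules at once, and a KL penalty with no hard constraint attains it. The KL neighborhood prescribed by the population theory does worse. For large $B$, penalty strength at most one and $\gamma\lesssim(\log B)^{-2}$, its worst-case error is of order $\min\{1,\sqrt{\log(1/\gamma)/B}\}$. For larger neighborhoods with no penalty, we find the exact limiting error when $\log(1/\gamma)/B$ is a small constant.

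## 1 Introduction

Many methods for learning with noisy labels give less weight to samples with large loss. Birrell and Ebrahimi [1] derive such weights from a minimization over an $f$-divergence neighborhood. They prove that, for a realizable classifier family and the right neighborhood size, the population problem has the true labels as its unique solution. Their guarantee involves no margin and no batch size.

A minibatch, however, sometimes contains more wrong labels than the neighborhood can discard. Cross-entropy is unbounded, so these rare batches can decide where the minimizer lies. We ask how much of the population guarantee survives, and how much could be restored by a better divergence, neighborhood size or penalty.

### 1.1 Relaxation-Optimization on a Minibatch

Let $L\in\mathbb R^B$ be the losses on a batch. For a probability vector $q$, write $D_f(q)=\frac1B\sum_i f(Bq_i)$. Each step of [1, Algorithm 1] descends on the dual form of
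$$\Phi_{f,\delta,\kappa}(L)=\min_{q:\,D_f(q)\le\delta}\{q\cdot L+\kappa D_f(q)\}.\tag{1}$$
The neighborhood that can just forget a fraction $\rho$ of the samples has size
$$\delta_f(\rho)=\rho f(0)+(1-\rho)f\big(1/(1-\rho)\big).$$
The recovery theorem [1, Theorem 3.1] prescribes $\delta=\delta_f(r)$.

We study a larger class. A **reweighting rule** is any function
$$\Phi(L)=\min_{q\in U}\{q\cdot L+R(q)\},\tag{2}$$
where $U$ is a nonempty compact subset of the probability simplex and $R$ is continuous on $U$. This covers (1), the trimmed batch mean behind small-loss selection [5], the minimum-loss rule [10], and negatively tilted losses [8] evaluated batch by batch.

Our contributions, all in the linear setting of Section 3.1, are the following.

- We find the minimax error over all rules (2), up to $O_r(\log B/B)$ (Theorem 3.1). Vanishing worst-case error requires a batch size of $(1-o(1))\log(1/\gamma)/\log(1/r)$, and for large $B$ this suffices. At fixed $B\ge2$, every rule can be forced to misclassify almost all the data.
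- At the prescribed KL neighborhood size, we prove matching upper and lower bounds of order $\min\{1,\sqrt{\log(1/\gamma)/B}\}$ for large $B$, $\kappa\le1$ and $\gamma\lesssim(\log B)^{-2}$ (Theorem 3.2).
- For strictly convex $f$ with $f(0)$ finite, $\kappa=0$ and fixed $\rho>r$, we compute the exact limiting error when $\log(1/\gamma)/B$ is a small constant (Theorem 3.3). To first order it is linear in that constant and independent of $f$.

## 2 Related Work

Long and Servedio [9] showed that random label noise defeats convex potentials on linearly separable data. Our first construction borrows their idea of points that penalize large weights and a point that pulls the solution sideways. Their argument relies on a convex sum of per-sample losses, whereas our objectives are in general neither convex nor sums of that kind. Sypherd et al. [11] show that a nonconvex loss can overcome the Long–Servedio example. Ghosh et al. [3] prove noise tolerance for symmetric losses, and our upper bounds use the identity behind their result. Chen et al. [12] study a min-min relaxation with a total variation penalty.

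Levy et al. [7] analyze the expected minibatch objective for the opposite, min-max, problem. They bound its bias for bounded losses. Here the loss is unbounded, and we bound the classification error of the minimizer.

The closest results concern selection within a batch. Shah et al. [10] study the surrogate objective of the minimum-loss rule, including its bad local minima. Haddock et al. [4] prove convergence guarantees for quantile rules under strong convexity conditions. For quantile Kaczmarz iterations with a corrupted fraction $\beta$, Cai et al. [2] show that a subsample of order $\log T/\log(1/\beta)$ is necessary and sufficient for $T$ steps. Their lower bound uses fully corrupted subsamples, as our Theorem 3.1 does. It concerns one algorithm and adversarially large corruptions, and is tight up to a constant factor. Ours concerns global minimizers under random label flips, holds for all rules (2), and has the exact constant. We know of no earlier margin-dependent characterization of the error of these objectives.

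## 3 Theoretical Results

### 3.1 Background and Setting

Fix $r\in(0,1/2)$ and let $\Delta=1-2r$. The positive constants $c,C,K,B_0$ depend only on $r$, and $c,C$ may change between occurrences.

An input $x$ with true label $y\in\{\pm1\}$ is represented by $z=yx$. For $\gamma\in(0,1]$, let $\mathcal D(\gamma)$ be the set of finitely supported distributions of $z$ on a Euclidean unit ball, of any dimension, for which some unit vector $\theta_*$ satisfies $\theta_*\cdot z\ge\gamma$ almost surely. The observed label is $sy$, where $s\in\{\pm1\}$ is independent of $z$ and $P(s=-1)=r$.

Write $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. For independent copies $(z_i,s_i)$, define
$$F(\theta)=E\,\Phi\big(\ell(s_1\theta\cdot z_1),\dots,\ell(s_B\theta\cdot z_B)\big),\qquad \operatorname{err}(\theta)=P(\theta\cdot z\le0).$$
When $\Phi$ is differentiable, the minibatch update is an unbiased stochastic gradient of $F$. Minimizers exist, because $F$ is continuous and $F(\theta)\ge\min R+(rP(z))^B|\theta\cdot z|$ for every atom $z$. The **worst-case error** of a rule is
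$$\mathcal E(\Phi,\gamma)=\sup_{\mathcal D(\gamma)}\ \sup_{\theta\in\operatorname{argmin}F}\operatorname{err}(\theta).$$
In each of our lower-bound examples, *every* minimizer has the stated error.

We write $\mathrm{KL}(q)$ for $D_f(q)$ with $f(t)=t\log t$, and $\mathrm{kl}(p\|p')$ for the KL divergence between Bernoulli laws.

### 3.2 The Minimax Error of Minibatch Reweighting

Taking KL, $\kappa=1$ and $\delta\ge\log B$ in (1) makes the constraint inactive. The Gibbs variational formula then gives the rule
$$\Phi_1(L)=-\log\Big(\frac1B\sum_i e^{-L_i}\Big).$$

**Theorem 3.1.** *Let $B\ge2$ and $\gamma\in(0,1]$.*

1. *There is a planar distribution in $\mathcal D(\gamma)$ on which, for every rule (2), every minimizer of $F$ satisfies*
$$\operatorname{err}(\theta)\ge\big(1-\gamma^{1/B}/r\big)_+-C\log B/B .$$
2. *The rule $\Phi_1$ satisfies*
$$\mathcal E(\Phi_1,\gamma)\le\big(1-\gamma^{1/B}/r\big)_++C\log B/B .$$
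3. *For fixed $B$, we have $\inf_\Phi\mathcal E(\Phi,\gamma)\to1$ as $\gamma\to0$.*

The proof is in Appendices A.2 and A.3. The distribution in part 1 does not depend on the rule. Tuning $f$, $\delta$ or $\kappa$ therefore cannot avoid it, and neither can minimizing jointly over $\theta$ and a penalized $\delta$, as proposed in [1]. For continuously differentiable rules, the same lower bound holds at every limit point of gradient flow from the origin (Remark A.3).

### 3.3 The Error at the Prescribed Neighborhood Size

Theorem 3.1 gives a nontrivial lower bound only for margins exponentially small in $B$. At the prescribed neighborhood size, a polylogarithmically small margin is enough to prevent exact recovery.

**Theorem 3.2.** *Let $\Phi$ be the rule (1), and suppose the following.*

1. *The divergence is KL, $\delta=\log\frac1{1-r}$ and $\kappa\in[0,1]$.*
2. *$B\ge B_0$ and $\gamma\le c(\log B)^{-2}$.*

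*Then*
$$c\min\Big\{1,\sqrt{\tfrac{\log(1/\gamma)}B}\Big\}\le\mathcal E(\Phi,\gamma)\le C\min\Big\{1,\sqrt{\tfrac{\log(1/\gamma)}B}\Big\}.$$
*The lower bound holds for all $\kappa\ge0$, on a distribution supported on three unit vectors in the plane.*

The proof is in Appendix A.4. With the same $\delta$ and $\kappa\in[0,1]$, the error tends to zero along every minimizing sequence of the population objective (Remark A.4). The error in Theorem 3.2 is thus due to minibatching alone.

### 3.4 General Divergences and Neighborhood Sizes

For $\rho\in(0,1)$, let $I(p)=\mathrm{kl}(\rho\|p)$ for $0<p<\rho$, and $I(p)=0$ for $p\ge\rho$. This function is continuous, and strictly decreasing on $(0,\rho]$.

**Theorem 3.3.** *Let $f$ be strictly convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0^+)$ finite. Fix $\rho\in(0,1)$, $\kappa\ge0$ and $\Lambda>0$. Let $\Phi$ be the rule (1) with $\delta=\delta_f(\rho)$.*

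1. *If $p_\Lambda\in(0,\rho)$ solves $I(p_\Lambda)=\Lambda$, then*
$$\liminf_{B\to\infty}\mathcal E(\Phi,e^{-\Lambda B})\ge1-p_\Lambda/r .$$
2. *Suppose $\kappa=0$ and $\rho>r$. Suppose that $a\in\big(0,\frac{\rho-r}{1-r}\big)$ solves*
$$I\big(r(1-a)\big)-I\big(r+(1-r)a\big)=\Lambda$$
*and that $\varepsilon_*:=(1-r)a/\Delta\le r(1-a)$. Such an $a$ exists for all sufficiently small $\Lambda$. Then*
$$\lim_{B\to\infty}\mathcal E(\Phi,e^{-\Lambda B})=\varepsilon_* .$$

The proof is in Appendix A.5.

### 3.5 Interpretation of the Rates

Expanding these results as $\Lambda=\log(1/\gamma)/B\to0$, after letting $B\to\infty$, gives the following comparison.

| Rule | Limiting worst-case error |
|---|---|
| $\rho<r$, any $f$ and $\kappa$ | at least $1-\rho/r$ |
| $\rho=r$, any $f$ and $\kappa$ | at least $(1+o(1))\sqrt{2(1-r)\Lambda/r}$ |
| $\rho>r$, any $f$, $\kappa=0$ | $(1+o(1))\dfrac{r(1-r)^2}{(1-2r)(\rho-r)}\,\Lambda$ |
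| $\Phi_1$ | $0$, for every $\Lambda\le\log(1/r)$ |

The hard constraint gives exact recovery in the population. On minibatches, a hard constraint with fixed $\rho$ and no penalty has positive limiting error for every $\Lambda>0$.

The formula in Theorem 3.1 has a simple explanation. Suppose a fraction $b$ of the data has margin near $1$ and the rest has margin $\gamma$. Fitting the rest confidently requires $\|\theta\|\gtrsim1/\gamma$. With probability $(rb)^B$, a batch consists only of mislabeled points of the first kind. Its weights must still sum to one, so it costs about $1/\gamma$. The expected cost $(rb)^B/\gamma$ becomes prohibitive once $b>\gamma^{1/B}/r$.

## 4 Conclusion

For linear classifiers trained with cross-entropy, weights that sum to one on each batch limit what min-min reweighting can guarantee. We found this limit and a rule that attains it, and showed that the neighborhood size suggested by the population theory falls short of it.

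The results concern the expected objective, binary labels and classifiers without intercept. The example in Theorem 3.1 uses inputs of very different norms. We have not optimized constants, and we make no claim about deep networks at a particular batch size. The lower bounds do not cover bounded losses or weights normalized across batches. The exact error in Theorem 3.3(2) for large $\Lambda$ remains open.

## A Proofs

### A.1 Effective Weights

For a rule (2), define
$$m(j)=\min\Big\{\sum_{i\in S}q_i:\ q\in U,\ |S|=j\Big\},\qquad \tau(p)=E\,m\big(\mathrm{Bin}(B,p)\big).$$
Both functions are nondecreasing. Since $m(B)=1$, we have $\tau(p)\ge p^B$.

For a finitely valued random variable $T$ with independent copies $T_i$, let $\Psi(T)=E\,\Phi(\ell(T_1),\dots,\ell(T_B))$. Thus $F(\theta)=\Psi(s\theta\cdot z)$.

**Lemma A.1.** *For each such $T$ there is a nondecreasing $w:\mathbb R\to[0,\infty)$ with $Ew(T)=1$ and the following properties.*

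*(a) For every finitely valued $T'$ coupled with $T$,*
$$\Psi(T')\le\Psi(T)+E\big[w(T)(\ell(T')-\ell(T))\big].$$

*(b) For every event $A$, we have $E[w(T)1_A]\ge\tau(P(A))$.*

*In particular, $\tau(P(T\le t))\le w(t)\le1/P(T\ge t)$ for all $t$.*

*Proof.* For $\mathbf t\in\mathbb R^B$, choose a minimizer $q(\mathbf t)$ in (2) for the losses $\ell(t_i)$. If $\mathbf t$ and $\mathbf t'$ differ only in coordinate $i$, adding the two optimality inequalities gives
$$(q_i(\mathbf t)-q_i(\mathbf t'))(\ell(t_i)-\ell(t_i'))\le0.$$
So $q_i$ is nondecreasing in $t_i$. Put
$$w(t)=\sum_iE\,q_i(T_1,\dots,T_{i-1},t,T_{i+1},\dots,T_B).$$
For any bounded $Y$ and independent copies $(T_i,Y_i)$ of $(T,Y)$,
$$E\sum_iq_i(T_1,\dots,T_B)Y_i=E[w(T)Y].$$
The choices $Y=1$ and $Y=1_A$ give the normalization and (b). For (a), use $q(T_1,\dots,T_B)$ as a feasible point for the losses $\ell(T'_i)$ and take $Y=\ell(T')-\ell(T)$. The last claim follows from (b), the normalization and monotonicity. ∎

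Apply the lemma to $T=s\theta\cdot z$, and define
$$g(t)=(1-r)w(t)\sigma(-t)-rw(-t)\sigma(t),$$
$$G(\theta)=E[w(T)\sigma(-T)sz]=E[g(\theta\cdot z)z].$$
By (a), $F$ is touched from above at $\theta$ by a smooth function with gradient $-G(\theta)$. Hence **$G(\theta)=0$ at every minimizer**, and $\nabla F=-G$ wherever $F$ is differentiable.

Conditionally on $z$, the event $T=-|\theta\cdot z|$ has probability at least $r$. So $P(T\le0)\ge r$, and
$$E|g(\theta\cdot z)|\le1,\qquad -w(-t)\le g(t)\le w(t),\qquad w(0)\ge\tau(r)>0.\tag{3}$$
For $t\ge0$, monotonicity of $w$ and $\sigma(t)\le\frac12+\frac t4$ give
$$g(t)\ge w(t)\big(1-r-\sigma(t)\big)\ge w(t)\big(\Delta/2-t/4\big).\tag{4}$$

### A.2 A Lower Bound for All Rules

**Proposition A.2.** *Let $B\ge2$, $b\in(0,1-1/B]$ and $\tau_0\in(0,1]$. There is a planar distribution with positive margin such that, for every rule with $\tau(rb)\ge\tau_0$, every minimizer has error at least $1-b-\frac b{2B+1}$. If $b\ge1/B$ and $\tau_0\ge(r/B)^B$, the margin is at least $\tau_0B^{-K}$.*

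*Proof.* Set
$$\eta=\frac b{2B+1},\quad\beta=\frac{\Delta\eta}{32B},\quad N=\frac4\beta\log\frac8{\beta\tau_0},\quad\alpha=\frac\Delta N,\quad\epsilon=\frac{\beta\tau_0}{16N}.$$
Note that $N\ge1$. The distribution has the following atoms:

- a *fan* $z_j=(\cos j\beta,\sin j\beta)$, for $|j|\le B$, each of mass $\eta$;
- a *puller* $(0,1)$ of mass $\eta$;
- a *target* $\epsilon(\alpha,-1)$ of mass $1-b-\eta$ and norm at most $2\epsilon$.

The vector $(1,\alpha/2)$ has norm at most $2$, and its inner product with each atom is at least $\epsilon\alpha/2$. So the margin is at least $\epsilon\alpha/4=\Delta\beta\tau_0/(64N^2)$. Under the additional assumptions, $\beta\ge cB^{-3}$ and $N\le CB^5$. The margin is then at least $c\tau_0B^{-13}\ge\tau_0B^{-K}$.

Write $\theta=(u,v)$. We show that every minimizer misclassifies the target.

*Step 1: if $G(\theta)=0$, then $\|\theta\|\le N$.* Assume $\theta\ne0$. The $2B+2$ unit atoms span lines that make pairwise angles of at least $\beta$. Let $\bar z$ be a unit atom minimizing $|\theta\cdot z|$. At most one of the lines makes an angle less than $\beta/2$ with $\theta^\perp$. Hence every unit atom $z\ne\bar z$ satisfies $|\theta\cdot z|\ge\beta\|\theta\|/4$.

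Write $\theta=(\theta\cdot\bar z)\bar z+\lambda h$, where $\lambda\ge0$ and $h\perp\bar z$ is a unit vector. For a unit atom $z\ne\bar z$, we have $|(\theta\cdot\bar z)(\bar z\cdot z)|<|\theta\cdot z|$. So $h\cdot z$ has the sign of $\theta\cdot z$. Also $|h\cdot z|\ge\sin\beta\ge\beta/2$.

Now split $h\cdot G=E[w(T)\sigma(-T)\,s\,h\cdot z]$ into parts. The atom $\bar z$ contributes zero. The event that $z$ is another unit atom and $T<0$ has probability at least $rb$. By Lemma A.1(b), it contributes at most $-\beta\tau_0/4$. The same atoms with $T>0$ contribute at most $e^{-\beta\|\theta\|/4}$. The target contributes at most $2\epsilon\le\beta\tau_0/8$. Therefore $e^{-\beta\|\theta\|/4}\ge\beta\tau_0/8$, which is the claim.

*Step 2: if $G(\theta)=0$, then $v\notin[0,\Delta]$.* Suppose $0\le v\le\Delta$, and let $x_j=\eta\,g(\theta\cdot z_j)\cos j\beta$. By (3), the first coordinate of $G=0$ gives $|\sum_jx_j|\le\epsilon$.

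If $u\ge0$, then $\theta\cdot z_j\ge-v$, so $x_j\ge-\eta w(v)$ for all $j$. If $u<0$, then $\theta\cdot z_j\le v$, so $x_j\le\eta w(v)$ for all $j$. In either case, $\sum_j|x_j|\le2w(v)+\epsilon$.

We have $|\tan j\beta|\le2B\beta=\Delta\eta/16$. The second coordinate of $G=0$ and (4) therefore give
$$\frac{\Delta\eta}4w(v)\le\eta g(v)\le\sum_j|x_j\tan j\beta|+\epsilon\le\frac{\Delta\eta}8w(v)+2\epsilon .$$
Since $w(v)\ge\tau_0$, this forces $\epsilon\ge\Delta\eta\tau_0/16$, contrary to the choice of $\epsilon$.

*Step 3: no minimizer has $v<0$.* Suppose one does. Then $|v|\le N$ by Step 1. Couple its signed margin $T$ with the signed margin $T'$ of $(u,-v)$ as follows.

- On the fan, exchange $z_j$ and $z_{-j}$, so that $T'=T$.
- On the target, use the same $s$, so that $|T'-T|\le2\epsilon|v|$.
- On the puller, let $T'=T$ except on an event $A$ of probability $\Delta\eta$, where $T=-|v|$ and $T'=|v|$.

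Let $T^\circ$ equal $0$ on $A$ and $T$ elsewhere. Then $\Psi(T^\circ)\le\Psi(T)$, and the weight function of $T^\circ$ satisfies $w^\circ(0)\ge\tau(r)\ge\tau_0$.

The function $\log2-\ell(x)$ is concave, vanishes at $0$ and exceeds $1/3$ at $N$. So it is at least $x/(3N)$ on $[0,N]$. Apply Lemma A.1(a) at $T^\circ$, using that $\ell$ is 1-Lipschitz:
$$\Psi(T')-\Psi(T)\le\Psi(T')-\Psi(T^\circ)\le|v|\Big(2\epsilon-\frac{\Delta\eta\tau_0}{3N}\Big)<0 .$$
This contradicts minimality.

Thus every minimizer has $v>\Delta$ and $|u|\le N$. Its margin on the target is $\epsilon(\alpha u-v)<0$. ∎

*Proof of Theorem 3.1, parts 1 and 3.* The choice $\tau_0=(rb)^B$ is valid for every rule. Letting $b\to0$ proves part 3.

For part 1, we may assume $\gamma^{1/B}<r$. Take
$$b=\max\{1/B,\ (B^K\gamma)^{1/B}/r\}\le\gamma^{1/B}/r+C\log B/B .$$
If $b\le1-1/B$, Proposition A.2 gives margin at least $\gamma$ and error at least $1-b-1/B$. Otherwise $1-b-1/B<0$, and the claim holds for any distribution in $\mathcal D(\gamma)$. ∎

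**Remark A.3.** Suppose $\Phi$ is continuously differentiable, as (1) is for $\kappa>0$ and strictly convex $f$. On the line $v=0$, the fan's contribution to the second coordinate of $G$ cancels by symmetry. That coordinate is then at least $\Delta\eta\tau_0/2-\epsilon>0$. Gradient flow from the origin therefore stays in $\{v\ge0\}$. It is bounded because $F$ is coercive, so its limit points are stationary. By Steps 1 and 2, they all misclassify the target.

### A.3 The Matching Upper Bound

Let $\mu(\theta)=E\,\sigma(s\theta\cdot z)$. As in [3],
$$\mu(\theta)=r+\Delta E\,\sigma(\theta\cdot z)\le1-r-\Delta\operatorname{err}(\theta)/2.\tag{5}$$
Given $a\in[0,1)$ and $M>0$, rescale $\theta_*$ so that an $a$-quantile of its margin equals $M$. This yields $\theta^\circ$ for which $X=\theta^\circ\cdot z$ satisfies
$$0<X\le M/\gamma,\qquad P(X<M)\le a,\qquad P(X>M)\le1-a.\tag{6}$$

*Proof of Theorem 3.1, part 2.* Take $M=\log B$ and $a=\big(1-(\gamma/B^2)^{1/B}/r\big)_+$. Then $(r(1-a))^B\le\gamma/B^2$. The value $\mu^\circ=\mu(\theta^\circ)$ satisfies
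$$\mu^\circ\ge\max\{1/2,\ 1-r-\Delta(a/2+1/B)\}.$$

Let $\bar p=\frac1B\sum_ie^{-L_i}$ at $\theta^\circ$. It has mean $\mu^\circ$ and variance at most $1/(4B)$. For $y\ge1/4$, Taylor's theorem gives
$$-\log y\le-\log\mu^\circ-(y-\mu^\circ)/\mu^\circ+8(y-\mu^\circ)^2 .$$
The right side is nonnegative for $y<1/4$. Hence
$$F(\theta^\circ)\le-\log\mu^\circ+2/B+E\big[-\log\bar p;\ \bar p<1/4\big].$$

Hoeffding's inequality gives $P(\bar p<1/4)\le e^{-B/8}$. Also $-\log\bar p\le\log B+\min_iL_i$. We have $\min_iL_i\le M+1$ unless every sample is flipped and has $X>M$. That event has probability at most $\gamma/B^2$, and on it $\min_iL_i\le M/\gamma+1$. So the last expectation is at most
$$(2\log B+1)e^{-B/8}+M/B^2\le C/B.$$

For a minimizer $\theta$, Jensen's inequality now gives
$$-\log\mu(\theta)\le F(\theta)\le-\log\mu^\circ+C/B.$$
Thus $\mu(\theta)\ge\mu^\circ-C/B$, and (5) yields $\operatorname{err}(\theta)\le a+C/B$. Finally, $a\le(1-\gamma^{1/B}/r)_++2\log B/B$. ∎

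### A.4 Proof of Theorem 3.2

**Lower bound.** Let
$$\varepsilon=\min\Big\{\frac16,\sqrt{\frac{r\log(1/\gamma)}{512B}}\Big\},\qquad p=r(1-3\varepsilon),\qquad j=\lceil(r+\varepsilon)B\rceil,\qquad p'=j/B .$$
For $B\ge B_0$ we have $\varepsilon>(2+\log B)/B$, and hence $p'\le r+2\varepsilon$.

*Step 1: bounding $\tau(p)$.* Suppose a feasible $q$ gives total weight $y$ to a set of $j$ coordinates. With $H$ the binary entropy, data processing gives
$$\delta\ge\mathrm{kl}(y\|p')\ge(1-y)\log\tfrac1{1-p'}-H(y)\ge(1-y)(\delta+\varepsilon)-H(y).$$
Since $\delta+\varepsilon<1$, it follows that $\varepsilon\le y+H(y)\le y(2+\log(1/y))$. The right side is increasing in $y$, so $y>1/B$. Therefore $m(j)\ge\varepsilon/(2\log B)$.

Let $P_j=P(\mathrm{Bin}(B,p)\ge j)$. A binomial with integer mean has that mean as its median [6], so $P(\mathrm{Bin}(B,p')\ge j)\ge1/2$. Data processing gives
$$\tfrac12\log(1/P_j)-\log2\le B\,\mathrm{kl}(p'\|p)\le\frac{B(p'-p)^2}{p(1-p)}\le\frac{64B\varepsilon^2}r .$$
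Hence $P_j\ge\gamma^{1/4}/4$, and
$$\tau(p)\ge\tau_0:=\frac{\varepsilon\gamma^{1/4}}{8\log B}.$$
Taking $c$ small in the assumption $\gamma\le c(\log B)^{-2}$ ensures
$$\gamma\le1/2,\qquad12\gamma\varepsilon\le\tau_0/4,\qquad2\gamma\log(4/\tau_0)\le\Delta/2.\tag{7}$$

*Step 2: the example.* Put mass $1-3\varepsilon$ on $(1,0)$, mass $2\varepsilon$ on $z_+=(\gamma,\sqrt{1-\gamma^2})$, and mass $\varepsilon$ on $z_-=(\gamma,-\sqrt{1-\gamma^2})$. This distribution is in $\mathcal D(\gamma)$. Let $\theta=(u,v)$ be a minimizer and $t_\pm=\theta\cdot z_\pm$. It suffices to rule out $u,t_+,t_-\ge0$, since each atom has mass at least $\varepsilon$.

Suppose these three inequalities hold. Then $t_\pm\le2\gamma u\le u$, and
$$g(t_\pm)\le w(u)\le1/P(T\ge u)\le4.$$
Flipped copies of $(1,0)$ have probability $p$. By Lemma A.1(b), the first coordinate of $G=0$ gives
$$0=(1-3\varepsilon)g(u)+\gamma\varepsilon\big(2g(t_+)+g(t_-)\big)\le e^{-u}-\tau_0/2+12\gamma\varepsilon .$$
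By (7), $u\le\log(4/\tau_0)$ and $t_\pm\le\Delta/2$.

If $t_+<t_-$, replace $v$ by $-v$. In distribution, this moves mass $\varepsilon$ from margin $t_+$ to margin $t_-$. By Lemma A.1(a) and $w(-t_+)\le w(t_+)$, the change in $F$ is at most
$$\varepsilon\,w(t_+)\int_{t_+}^{t_-}\big(\sigma(t)-(1-r)\big)\,dt<0 ,$$
which contradicts minimality.

If $t_+\ge t_-$, monotonicity of $w$ gives
$$g(t_+)\ge(1-r)w(t_-)\sigma(-t_+)-rw(-t_-)\sigma(t_+)\ge g(t_-)-\Delta w(t_-)/8 .$$
By (4), $g(t_-)\ge3\Delta w(t_-)/8$. Hence $2g(t_+)-g(t_-)>0$. The second coordinate of $G=0$ says that this quantity vanishes, again a contradiction. No step used the value of $\kappa$.

**Upper bound.** For feasible $q$ and $\kappa\le1$, we have $\kappa\mathrm{KL}(q)\ge\mathrm{KL}(q)-(1-\kappa)\delta$. So $\Phi\ge\Phi_1-(1-\kappa)\delta$. Jensen's inequality and (5) give
$$F(\theta)\ge\kappa\delta-\log\frac{\mu(\theta)}{1-r}\ge\kappa\delta+\Delta\operatorname{err}(\theta)/2.\tag{8}$$

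Let $a=r^{-1}\sqrt{\log(1/\gamma)/B}$, so that $a\ge B^{-1/2}$. We may assume $a\le1/2$. By (8), it suffices to find $\theta^\circ$ with $F(\theta^\circ)\le\kappa\delta+Ca$.

Let $\psi(x)=(1+x)e^{-x}$. Choose a positive multiple $\theta^\circ$ of $\theta_*$ such that $X=\theta^\circ\cdot z$ satisfies $E\psi(X)=a$. Since $\psi(x)\le2e^{-x/2}$, we have $\|\theta^\circ\|\le2\log(2/a)/\gamma$. All losses are therefore at most $D=C\log B/\gamma$.

On a batch, set $\omega_i=1$ for clean samples and $\omega_i=e^{-X_i}$ for flipped ones. Let
$$Y_i=1_{\{s_i=-1\}}(1-\psi(X_i)),\qquad q_i=\frac{\omega_i}{B\bar\omega},\qquad S=\frac1B\sum_i\omega_i\log\frac1{\omega_i},$$
where bars denote batch means. Then $\omega_iL_i\le\psi(X_i)$, and
$$\mathrm{KL}(q)=-\log\bar\omega-S/\bar\omega\le-\log(\bar\omega+S)=-\log(1-\bar Y).$$

Suppose at most $3B/4$ labels are flipped. Then $\bar\omega\ge1/4$ and $\bar Y\le3/4$. Mix $q$ with the uniform vector, giving the latter weight $\pi=0$ if $\mathrm{KL}(q)\le\delta$ and $\pi=1-\delta/\mathrm{KL}(q)$ otherwise. The mixture is feasible by convexity, and $\pi\le4(\bar Y-r)_+/\delta$. Thus
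$$\Phi(L)\le\kappa\delta+\frac4B\sum_i\psi(X_i)+\frac{4D}\delta(\bar Y-r)_+ .$$
The remaining batches have probability at most $e^{-B/8}$, and on them $\Phi(L)\le D$.

Since $EY_i=r(1-a)$, Hoeffding's inequality gives
$$E(\bar Y-r)_+\le\int_0^\infty e^{-2B(ra+y)^2}dy\le\gamma^2/\sqrt B .$$
Also $\log(1/\gamma)=r^2a^2B\le B/16$. Consequently
$$F(\theta^\circ)\le\kappa\delta+4a+\frac{C\gamma\log B}{\sqrt B}+Ce^{-B/16}\log B\le\kappa\delta+Ca .\qquad∎$$

**Remark A.4.** The derivation of (8) also applies to the population objective, by the Gibbs formula. Its infimum is $\kappa\delta$, as one sees by reweighting to the clean distribution and scaling up $\theta_*$. So the error tends to zero along every minimizing sequence.

### A.5 Proof of Theorem 3.3

The function $\delta_f$ is strictly increasing. Indeed, with $t=1/(1-\rho)$ it equals $f(0)+(f(t)-f(0))/t$, and $f$ is strictly convex. We first show that, for fixed $p\in(0,1]$,
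$$\tau(p)\ge e^{-BI(p)-o(B)}.\tag{9}$$
Fix $\rho'\in(\rho,1)$, and let $j=\lceil\rho'B\rceil$ and $x=j/B$. If $q$ gives weight $y$ to $j$ coordinates, Jensen's inequality gives
$$D_f(q)\ge xf(y/x)+(1-x)f\big((1-y)/(1-x)\big).$$
As $(x,y)\to(\rho',0)$, the right side tends to $\delta_f(\rho')>\delta$. So $m(j)$ is bounded away from zero as $B\to\infty$. Moreover,
$$P(\mathrm{Bin}(B,p)=j)\ge e^{-B\,\mathrm{kl}(x\|p)}/(B+1).$$
Letting $\rho'\downarrow\rho$ proves (9) for $p\le\rho$. Monotonicity of $\tau$ covers $p>\rho$.

**Part 1.** We may assume $p_\Lambda<r$. Fix $b\in(p_\Lambda/r,1)$ and apply Proposition A.2 with $\tau_0=\tau(rb)$. Since $I(rb)<\Lambda$, (9) shows that the margin exceeds $e^{-\Lambda B}$ for large $B$. Now let $b\downarrow p_\Lambda/r$.

**Part 2.** The left side of the equation for $a$ is continuous, strictly increasing and zero at $a=0$. This gives the existence claim. Write
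$$\gamma=e^{-\Lambda B},\qquad M=B^2,\qquad p_-=r(1-a),\qquad p_+=r+(1-r)a=r+\Delta\varepsilon_*<\rho .$$
Let $L$ now denote the loss of a single sample. Since $\kappa=0$, the definition of $m$ gives
$$F(\theta)\ge y\,\tau\big(P(L\ge y)\big)\quad\text{for all }y>0.\tag{10}$$

In the other direction, the uniform distribution on the $B-\lfloor\rho B\rfloor$ smallest losses is feasible. So $\Phi$ is at most the $(\lfloor\rho B\rfloor+1)$-th largest loss. By the Chernoff bound,
$$F(\theta)\le\int_0^{\max L}e^{-BI(P(L>y))}\,dy.$$
Suppose that $P(L>\ell(M))\le p_1$, that $P(L>2M+1)\le p_2$, and that $L\le M/\gamma+1$. Splitting the integral at $\ell(M)$ and $2M+1$ gives
$$F(\theta)\le e^{-M}+(2M+1)e^{-BI(p_1)}+\frac M\gamma e^{-BI(p_2)}=e^{-B\min\{I(p_1),\,I(p_2)-\Lambda\}+o(B)}.\tag{11}$$

*Upper bound.* For $\theta^\circ$ as in (6), inequality (11) applies with $p_1=p_+$ and $p_2=p_-$. Hence $\min F\le e^{-BI(p_+)+o(B)}$, uniformly over $\mathcal D(\gamma)$.

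Fix $\varepsilon\in(\varepsilon_*,1)$. If $\operatorname{err}(\theta)\ge\varepsilon$, then $P(L\ge\log2)\ge r+\Delta\varepsilon$. By (9) and (10),
$$F(\theta)\ge e^{-BI(r+\Delta\varepsilon)-o(B)}.$$
Since $I(r+\Delta\varepsilon)<I(p_+)$, such a $\theta$ is not a minimizer for large $B$.

*Lower bound.* Fix $\varepsilon\in(0,\varepsilon_*)$, and take $B$ large enough that $\gamma\le1/6$. Use the following atoms:

- $(\gamma,\gamma)$, of mass $a$;
- $(1/3,0)$, of mass $1-a-2\varepsilon$;
- $z_{\pm j}=\frac13\big(1,\pm(1+j/B)\big)$ for $j=1,\dots,B$, each of mass $\varepsilon/B$.

The masses are positive because $\varepsilon<r(1-a)$. The vector $(1,0)$ has margin $\gamma$.

Consider $\theta^\circ=(3M,M/\gamma)$. Its margins lie in $[M,2M]$ on the first two atoms, in $[M,M/\gamma]$ on the $z_{+j}$, and in $[-M/\gamma,-M]$ on the $z_{-j}$. A loss above $2M+1$ requires a flipped $z_{+j}$ or a clean $z_{-j}$. Thus (11) applies with $p_1=r+\Delta\varepsilon<p_+$ and $p_2=\varepsilon<p_-$. Both $I(p_1)$ and $I(p_2)-\Lambda$ exceed $I(p_+)$. Hence
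$$\min F\le e^{-B(I(p_+)+\zeta)}\tag{12}$$
for some $\zeta>0$ and all large $B$.

Now let $\theta=(u,v)$ have error less than $\varepsilon$. It classifies some $z_{+j}$ and some $z_{-k}$ correctly, so $u>|v|$. There are two cases.

If $u\le1/(2\gamma)$, its margin on $(\gamma,\gamma)$ lies in $(0,1]$. Then $P(L\ge\ell(1))\ge a+r(1-a)=p_+$. By (9) and (10), $F(\theta)\ge e^{-BI(p_+)-o(B)}$.

If $u>1/(2\gamma)$, we claim that at most one of the numbers $u\pm(1+j/B)v$ has absolute value below $u/(8B)$. When $|v|\le u/4$, all of them are at least $u/2$. Otherwise they are more than $u/(4B)$ apart. So atoms of total mass at least $1-a-\varepsilon/B$ satisfy $|\theta\cdot z|\ge1/(48B\gamma)$. By (9), (10), monotonicity of $\tau$ and continuity of $I$,
$$F(\theta)\ge\frac{\tau\big(r(1-a-\varepsilon/B)\big)}{48B\gamma}\ge e^{-B(I(p_-)-\Lambda)-o(B)}=e^{-BI(p_+)-o(B)} .$$

In both cases, (12) shows that $\theta$ is not a minimizer for large $B$. Every minimizer therefore has error at least $\varepsilon$. Letting $\varepsilon\uparrow\varepsilon_*$ completes the proof. ∎
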